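# Percepts Induced by a Single Flickering Patch in a Nonlinear Planar Neural Field: Up to Contrast, Symmetry Is the Only Obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which percepts a flickering patch can induce in an Amari-type neural field on the plane. The kernel is a difference of Gaussians of $L^1$ norm less than one, so that each periodic input produces a globally attractive periodic state. The input is $h(t)\mathbf 1_D(x)$, where $D$ is a fixed compact set of positive area and only the scalar periodic waveform $h$ is free. The firing rate is any nonlinear, nondecreasing Lipschitz function with maximal slope at rest. We prove that a continuous periodic movie vanishing at infinity can be approximated by positive multiples of the periodic state, uniformly in space and outside an arbitrarily small set of times, if and only if it is invariant under the isometries of $D$. In this sense, one flickering scalene triangle can induce every such movie. The statement is false for the linear firing rate, whatever the patch. We also show that a flickering half-plane, which models peripheral flicker, can induce every localized movie of concentric rings. Our waveforms consist of short, fast and intense bursts, and the resulting percepts have small contrast.

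## 1 Introduction

Neural field equations [1] describe the average activity of a sheet of cortex, and they account for many geometric visual hallucinations as spontaneous patterns of the primary visual cortex V1 [2, 3]. In the laboratory, such percepts are commonly elicited by flicker. An empty flickering region may appear filled with rings, rotating fans or moving blobs [4, 5]. For spatially uniform flicker, this was explained in [6] by an instability of a model with two populations.

A different line of research [7, 8] keeps the cortex in a stable regime and regards the stimulus as a control. Bolelli and Prandi [9] brought flicker into this framework. They showed that a periodic input produces a unique, globally attractive periodic state, and that solutions inherit the symmetries of the data. For a linear firing rate and sinusoidal flicker on a half-plane, they found moving illusory stripes whose width depends on the frequency and on the inhibition.

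Their work leads to a basic question: *which percepts can flicker induce in a stable cortex?* We study it for the equation

$$
\partial_t u=-u+\omega*f(u)+h(t)\mathbf 1_D(x),\qquad x\in\mathbb R^2. \tag{1}
$$

Here $\omega$ is a difference of Gaussians with $\|\omega\|_1<1$, and $f$ is a nondecreasing firing rate with maximal slope $f'(0)=1$. The region $D$ is fixed, and all its points receive the same periodic signal $h$.

We show that, up to contrast, the symmetry constraint of [9] is the only one. Let $f$ be nonlinear and let $D$ be any compact set of positive area. Take a continuous periodic movie that vanishes at infinity and has the symmetries of $D$. Then, for a suitable waveform, a positive multiple of the periodic state is as close to this movie as we wish, uniformly on the whole plane and for all but an arbitrarily small fraction of the period. Outside $D$, the time averages agree as well. For the half-plane of [9], the same holds for all movies that depend only on the normal variable and vanish as it tends to $\pm\infty$. Both statements fail when $f$ is linear.

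In [7, 8, 9] a percept is identified with the sign of the activity, which a positive factor does not affect. Nevertheless, the contrast that we obtain is small and is not quantified, and we impose no bound on the amplitude or bandwidth of $h$. For bounded $f$, some loss of contrast is unavoidable (Remark 1).

In the language of control theory, this is an approximate controllability theorem with one scalar input. The controllability results for neural fields in [7, 10] reach their targets exactly, but their input is an arbitrary function on the whole cortex. Stabilization from thick subsets is studied in [11], and position control of travelling waves in [12]. To our knowledge, the patterns reachable with a single fixed spatial profile had not been characterized. The answer does not follow from a general principle. Finite networks have obstructions to controllability that are not symmetries [13], and the analogue of our theorem is false in $\mathbb R^{16}$ (Remark 2).

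The proof has three steps. First, a fast sinusoid lowers the effective gain inside $D$ without changing the mean firing rate. This combines the classical effect of dither [14] with the idea behind Coron's return method [15], and reduces (1) to a switched linear equation. Second, a saturation argument in the style of [16, 17] identifies directions in which this equation can be steered; see [18] for finite-dimensional switched systems. The third step is the main one. We prove that convolution with $\omega$ and multiplication by $\mathbf 1_D$, applied repeatedly to $\mathbf 1_D$, generate a dense subspace of the functions with the symmetries of $D$. Here we borrow the recovery of distance functions from operators, as in the boundary control method [19], a device from Helgason's support theorem [20], and the soul construction of [21]. The link between the Laplacian and equidistant partitions is developed, for polynomial algebras, in [22].

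### 1.1 Structure of the paper

Section 2 states the main theorem and reduces (1) to a switched linear equation. Section 3 determines the patterns that this equation can reach and completes the proof. Section 4 draws consequences for visual illusions and discusses the hypotheses. Two elementary lemmas are proved in Appendix A.

### Notation

Function spaces are real. We write $C_0$ for the continuous functions vanishing at infinity, $\mathbb B(x,t)$ for the open disc, and $e_\theta=(\cos\theta,\sin\theta)$. The Fourier transform is $\hat u(\xi)=\int u(x)e^{-2\pi i\langle x,\xi\rangle}dx$, and $\hat\omega(r)$ is the value of $\hat\omega$ on $|\xi|=r$. We use throughout the operators

$$
\Omega u=\omega*u,\qquad Mu=\mathbf 1_D\,u .
$$

## 2 Neural field model with a flickering region

The following assumptions are in force in the whole paper.

1. The kernel is
$$
\omega(x)=\mu\Big(\frac{e^{-|x|^2/2\sigma_1^2}}{2\pi\sigma_1^2}-k\,\frac{e^{-|x|^2/2\sigma_2^2}}{2\pi\sigma_2^2}\Big),
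$$
with $\mu>0$, $k\ge1$, $0<\sigma_1<\sigma_2$, and $\kappa:=1-\|\omega\|_1>0$.
2. The function $f$ is nondecreasing, $1$-Lipschitz and differentiable at $0$, with $f(0)=0$ and $f'(0)=1$.
3. The set $D$ is either a *patch*, that is, a compact set of positive area, or the half-plane $\{x_1\ge0\}$.

We call $f$ *nonlinear* if it is not the identity. Examples are $\tanh s$, $s/(1+|s|)$, and $\max\{-m,\min\{1,s\}\}$ with $m>0$.

After removing a null set, we may assume that a patch $D$ is the support of the measure $\mathbf 1_D\,dx$. We denote by $G$ the compact group of isometries of the plane that map $D$ onto itself. The space of target images is

$$
\mathcal E=\begin{cases}\{\phi\in C_0(\mathbb R^2):\ \phi\circ g=\phi\text{ for all }g\in G\}&\text{for a patch},\\ \{x\mapsto\phi(x_1):\ \phi\in C_0(\mathbb R)\}&\text{for the half-plane}.\end{cases}
$$

It is closed in $L^\infty$ and invariant under $\Omega$.

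### 2.1 Periodic states and inducible movies

Fix any $T>0$. A *waveform* is a bounded, piecewise smooth, $T$-periodic function $h:\mathbb R\to\mathbb R$. By variation of constants and Gronwall's lemma, two solutions of (1) in $L^\infty(\mathbb R^2)$ with the same waveform satisfy

$$
\|u(t)-\tilde u(t)\|_\infty\le e^{-\kappa t}\|u(0)-\tilde u(0)\|_\infty . \tag{2}
$$

Hence there is a unique $T$-periodic solution $u_h^\star$, and it attracts all the others [9, Section 2.2].

**Definition.** A *movie* is a continuous $T$-periodic map $\Phi:\mathbb R\to L^\infty(\mathbb R^2)$. It is *inducible* if, for each $\delta>0$, there are a waveform $h$ and a contrast $\varepsilon>0$ such that $\|\varepsilon^{-1}u_h^\star(t)-\Phi(t)\|_\infty<\delta$ for all $t\in[0,T]$ outside a set of measure less than $\delta$.

**Theorem 1.** *Let $f$ be nonlinear, let $\Phi$ be a movie with values in $\mathcal E$, and let $\delta>0$. There exist $\varepsilon_0>0$ and a finite union of open intervals $B\subset(0,T)$, of total length less than $\delta$, with the following property. For each $\varepsilon\in(0,\varepsilon_0)$ there is a waveform $h$, vanishing on $[0,T]\setminus B$, such that for all $t\in[0,T]\setminus B$*

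$$
\|\varepsilon^{-1}u_h^\star(t)-\Phi(t)\|_{L^\infty(\mathbb R^2)}<\delta, \tag{3}
$$

$$
\Big\|\int_0^t\big(\varepsilon^{-1}u_h^\star(s)-\Phi(s)\big)\,ds\Big\|_{L^\infty(\mathbb R^2\setminus D)}<\delta. \tag{4}
$$

Thus the movie is seen between short bursts of flicker. By (4), outside $D$ the activity during the bursts does not spoil the time averages.

**Corollary 2.** *Let $f$ be nonlinear and let $D$ be a patch. A movie $\Phi$ with values in $C_0(\mathbb R^2)$ is inducible if and only if $\Phi(t)$ is $G$-invariant for every $t$.*

*Proof.* Sufficiency follows from Theorem 1. Conversely, if $g\in G$, then $u_h^\star(t)\circ g$ is also a periodic solution, so it equals $u_h^\star(t)$. If $\Phi$ is inducible, then for each $\delta$ we get $\|\Phi(t)\circ g-\Phi(t)\|_\infty<2\delta$ outside a set of measure less than $\delta$. We conclude by continuity. ∎

### 2.2 Flicker as a modulation of the gain

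**Lemma 3.** *If $f$ is nonlinear, there is a sinusoid $\alpha(t)=c+A\sin(2\pi t+\theta_0)$ with $\alpha(0)=0$ such that*

$$
F(s):=\int_0^1f(s+\alpha(t))\,dt
$$

*is differentiable at $0$, with $F(0)=0$ and $F'(0)=1-\gamma_0$ for some $\gamma_0>0$.*

*Proof.* Choose $A$ so that $f$ is not the identity on $[-A,A]$. Since $f(s)$ has the sign of $s$, the continuous function $c\mapsto\int_0^1f(c+A\sin2\pi t)\,dt$ is negative at $-A$ and positive at $A$. Let $c\in(-A,A)$ be a zero, and choose $\theta_0$ with $A\sin\theta_0=-c$. Then $\alpha(0)=F(0)=0$.

The image of Lebesgue measure on $[0,1]$ under $\alpha$ has a positive density on $(c-A,c+A)$. Dominated convergence therefore gives $F'(0)=\int_0^1f'(\alpha(t))\,dt\le1$. In case of equality, $f'=1$ almost everywhere on this interval, which contains $0$, so $f$ is the identity there. Then $c=F(0)=0$, contrary to the choice of $A$. ∎

From now until the end of Section 3, $f$ is nonlinear and $\alpha,F,\gamma_0$ are fixed. A *control* is a pair $(\gamma,b)$ of piecewise constant functions on a bounded interval, with values in $\{0,\gamma_0\}$ and $\mathbb R$ respectively. We consider the switched linear equation

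$$
\partial_tw=-w+\Omega w-\gamma(t)\,\Omega Mw+b(t)\mathbf 1_D . \tag{5}
$$

**Proposition 4.** *Let $(\gamma,b)$ be a control on $[0,T]$ that vanishes outside a finite union of open intervals $B$, and let $w$ solve (5) in $L^\infty$. For each $\varepsilon\in(0,1)$ there are a waveform $h$ and a continuous function $a$, both vanishing on $[0,T]\setminus B$, such that the solution of (1) with $u(0)=\varepsilon w(0)$ satisfies*

$$
\sup_{0\le t\le T}\|u(t)-a(t)\mathbf 1_D-\varepsilon w(t)\|_\infty=o(\varepsilon)\qquad(\varepsilon\to0).
$$

*Proof.* Up to finitely many points, $\{\gamma=\gamma_0\}$ is a finite disjoint union of intervals $J=(s_0,s_1)\subset B$. Let $n=\lceil\varepsilon^{-2}\rceil$. Put $a(t)=\alpha(n(t-s_0)/|J|)$ on each $J$, and $a=0$ elsewhere. Take $h=\dot a+a+\varepsilon b$, extended periodically.

The error $v=u-a\mathbf 1_D-\varepsilon w$ satisfies $v(0)=0$ and

$$
\partial_tv=-v+\Omega\,[f(u)-f(u-v)]+\Omega q,\qquad q=f(\varepsilon w+a\mathbf 1_D)-\varepsilon(w-\gamma Mw).
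$$

Variation of constants gives

$$
\sup_t\|v(t)\|_\infty\le\kappa^{-1}\sup_t\Big\|\int_0^te^{s-t}q(s)\,ds\Big\|_\infty .
$$

Outside the sets $D\times J$ we have $q=f(\varepsilon w)-\varepsilon w$. This is $o(\varepsilon)$ uniformly, since $w$ is bounded. On $D\times J$ we write

$$
q=\big[f(\varepsilon w+a)-F(\varepsilon w)\big]+\big[F(\varepsilon w)-F'(0)\,\varepsilon w\big].
$$

The second bracket is again uniformly $o(\varepsilon)$.

To integrate the first bracket, split $J$ into the $n$ periods of $a$. On each period, freeze $e^{s-t}$ and $w(s)$ at the left endpoint. Since $w$ is Lipschitz in time with values in $L^\infty$, this changes the integrand by $O(1/n)$. The frozen integral over a full period is zero by the definition of $F$, and an incomplete last period contributes $O(1/n)$. The first bracket therefore contributes $O(1/n)=O(\varepsilon^2)$. ∎

## 3 Reachable patterns in the switched linear case

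### 3.1 The space generated by the flickering region

Let $W$ be the smallest linear subspace of $L^\infty(\mathbb R^2)$ that contains $\mathbf 1_D$ and is invariant under $\Omega$ and $\Omega M$.

**Theorem 5.** *The closure of $\Omega MW$ in $L^\infty$ contains $\mathcal E$.*

We first pass to a Hilbert space $\mathcal H$ with a distinguished vector $\phi_0\in W\cap\mathcal H$.

- For a patch, $\mathcal H=L^2(\mathbb R^2)$ and $\phi_0=\mathbf 1_D$.
- For the half-plane, we work with functions of $x_1$ alone. On these, $\Omega$ is the convolution with a one-dimensional difference of Gaussians, with Fourier transform $\hat\omega(|\xi|)$. We take $\mathcal H=L^2(\mathbb R)$ and $\phi_0=\Omega\mathbf 1_D-\hat\omega(0)\mathbf 1_D$.

Let $W_0\subset W\cap\mathcal H$ be the smallest subspace containing $\phi_0$ and invariant under $\Omega$ and $\Omega M$. Let $V$ be its closure in $\mathcal H$, and let $\Pi$ be the orthogonal projection onto $V$.

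The operator $\Omega$ is self-adjoint, so it commutes with $\Pi$. It is injective, because $\hat\omega\neq0$ almost everywhere. From $\Omega(1-\Pi)MV=(1-\Pi)\Omega MV=0$ we obtain $MV\subset V$. Thus *$\Pi$ commutes with both $\Omega$ and $M$.*

Moreover, *$\Omega M$ maps $\mathcal H$ continuously onto a dense subspace of $\mathcal H$, and also of $C_0$.* Indeed, let $\nu$ be an element of $\mathcal H$, or a finite measure, that annihilates the range. The real-analytic function $\Omega\nu$ vanishes almost everywhere on $D$, hence identically. So $\hat\nu=0$.

**Proposition 6.** *For a patch, $V$ is the space of $G$-invariant functions in $L^2(\mathbb R^2)$. For the half-plane, $V=L^2(\mathbb R)$.*

*Proof of Theorem 5, given Proposition 6.* The uniform closure of $\Omega MW_0$ contains $\Omega MV$. For the half-plane, this space is dense in $\mathcal E$ by the observation above. For a patch, we use in addition that averaging over $G$ commutes with $\Omega M$ and does not increase the uniform norm. ∎

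### 3.2 The case of a patch

In this subsection $D$ is a patch. We prove Proposition 6 by showing that $\Pi$ commutes with successively larger families of operators.

For $\phi,\psi\in L^2$ supported in $D$, set

$$
p_{\phi,\psi}(r)=r\int_0^{2\pi}\hat\phi(re_\theta)\,\hat\psi(-re_\theta)\,d\theta .
$$

This is an odd entire function of exponential type, integrable on $(0,\infty)$. If $T_m$ is the Fourier multiplier with a real bounded symbol $m(|\xi|)$, then

$$
\langle T_m\phi,\psi\rangle=\int_0^\infty m(r)\,p_{\phi,\psi}(r)\,dr. \tag{6}
$$

The next lemma needs a proof because $r\mapsto\hat\omega(r)$ is not injective.

**Lemma 7.** *The projection $\Pi$ commutes with every $T_m$.*

*Proof.* Let $\phi\in MV$, $\psi\in M(V^\perp)$ and $p=p_{\phi,\psi}$. Then $\int_0^\infty p\,\hat\omega^n\,dr=\langle\Omega^n\phi,\psi\rangle=0$ for all $n\ge0$. Since $p$ is locally bounded, Lemma A.1 gives $p(r)=O(e^{-cr^2})$ on $\mathbb R$ for some $c>0$. The Fourier transform of $p$ is therefore entire. It also has compact support, by the Paley–Wiener theorem. Hence $p=0$.

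By (6), $\langle T_m\Omega\phi,\Omega\psi\rangle=0$. The space $\Omega MV=\Pi\,\Omega M\mathcal H$ is dense in $V$, and likewise $\Omega M(V^\perp)$ is dense in $V^\perp$. So $T_mV\subset V$, and $T_m$ is self-adjoint. ∎

Let $\mathcal A$ be the family of measurable sets $E$ such that multiplication by $\mathbf 1_E$ commutes with $\Pi$. It is a $\sigma$-algebra containing $D$, and multiplication by any bounded $\mathcal A$-measurable function commutes with $\Pi$.

Let $\mathcal C$ be the algebra of continuous $\mathcal A$-measurable functions on $\mathbb R^2$. A continuous function that is the pointwise limit of a sequence in $\mathcal C$ belongs to $\mathcal C$.

**Lemma 8.** *If $E=D$, or if $E\in\mathcal A$ is open and nonempty, then $\operatorname{dist}(\cdot,E)\in\mathcal C$.*

*Proof.* In both cases the Lebesgue density points of $E$ are dense in $E$. So a smooth function that vanishes almost everywhere on $E$ vanishes on all of $E$, together with its gradient.

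Fix $t>0$. Let $\Theta$ be the set of smooth functions on $[0,\infty)$ with compact support in $[0,t^2)$. Call $\phi\in L^2_{\rm loc}$ *silent* if

$$
\int\vartheta(|x-y|^2)\,\phi(y)\,dy=0\qquad\text{for all }x\in E,\ \vartheta\in\Theta .
$$

If $\phi$ is silent, differentiation in $x$ gives

$$
\int\vartheta'(|x-y|^2)(x_i-y_i)\,\phi(y)\,dy=0\qquad(x\in E).
$$

Every element of $\Theta$ is the derivative of an element of $\Theta$. Therefore $y_i\phi(y)$ is silent, and by induction so is the product of $\phi$ with any polynomial. For $x\in E$, the compactly supported function $\vartheta(|x-\cdot|^2)\phi$ is then orthogonal to all polynomials, so it vanishes. Thus $\phi=0$ almost everywhere on $E_t=\{\operatorname{dist}(\cdot,E)<t\}$. Conversely, every function vanishing on $E_t$ is silent.

Since $\Pi$ commutes with $\mathbf 1_E$ and with radial convolutions, it preserves the silent elements of $L^2$. So it preserves $L^2(\mathbb R^2\setminus E_t)$. As $\Pi$ is self-adjoint, $E_t\in\mathcal A$. ∎

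**Lemma 9.** *For a suitable choice of the origin, $|x|\in\mathcal C$.*

*Proof.* **Step 1: the distance to a segment.** By Lemma 8, $\rho=\operatorname{dist}(\cdot,D)$ belongs to $\mathcal C$. So does $\rho_R(x)=\sup_{\mathbb B(x,R)}\rho$, because

$$
\{\rho_R>c\}=\{\operatorname{dist}(\cdot,\{\rho>c\})<R\}.
$$

For fixed $x$ and $r\to\infty$ we have, uniformly in $\theta$,

$$
\rho(x+re_\theta)=r+\min_{y\in D}\langle x-y,e_\theta\rangle+O(1/r).
$$

Hence, as $R\to\infty$, the functions $\rho_R-R$ converge pointwise to

$$
d(x)=\max_\theta\Big(\langle x,e_\theta\rangle-\max_{y\in D}\langle y,e_\theta\rangle\Big).
$$

The function $d$ is convex, tends to $+\infty$ at infinity, and belongs to $\mathcal C$. Its set of minimizers $S$ is compact and convex. If $\theta$ attains the maximum at $x$, then $d(x+te_\theta)\ge d(x)+t$. So $S$ has empty interior, and we may choose Euclidean coordinates with $S=[-l,l]\times\{0\}$, $l\ge0$.

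The open sets $\{d<\min d+1/n\}$ converge to $S$ in the Hausdorff distance. By Lemma 8, $\operatorname{dist}(\cdot,S)\in\mathcal C$.

**Step 2: continuation to negative distances.** Let $\phi\in V$ and $\psi\in V^\perp$ have compactly supported Fourier transforms. By Lemma 7, such functions are dense in $V$ and in $V^\perp$. The product $P=\phi\psi$ is entire, so

$$
Q(t)=\int_{-l}^{l}\int_{-t}^{t}P\,dx_2\,dx_1+\sum_\pm\int_0^t\int_{-\pi/2}^{\pi/2}P\big(\pm(le_0+re_\theta)\big)\,r\,d\theta\,dr
$$

is real-analytic in $t\in\mathbb R$. For $t>0$ it is the integral of $\phi\psi$ over $\{\operatorname{dist}(\cdot,S)<t\}$, which is zero because this set belongs to $\mathcal A$. Thus $Q\equiv0$.

In the sum $Q(t)+Q(-t)$ the rectangles cancel, and each half-disc is completed to a disc. For $t>0$ we obtain

$$
\int\big(\mathbf 1_{\mathbb B(le_0,t)}+\mathbf 1_{\mathbb B(-le_0,t)}\big)\,\phi\psi\,dx=0 .
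$$

By density, multiplication by the function in brackets commutes with $\Pi$. So does any polynomial in this function, and hence its level sets belong to $\mathcal A$. In particular, the union and the intersection of the two discs belong to $\mathcal A$ for every $t$.

It follows that the minimum and the maximum of $|x-le_0|$ and $|x+le_0|$ belong to $\mathcal C$. The sum of their squares is $2|x|^2+2l^2$. ∎

**Lemma 10.** *Every continuous $G$-invariant function belongs to $\mathcal C$.*

*Proof.* Write $x\sim y$ if $\chi(x)=\chi(y)$ for all $\chi\in\mathcal C$. This is a closed equivalence relation. By Lemma 9, each class $[x]$ is a compact subset of the circle of radius $|x|$ about the origin.

We claim that $\operatorname{dist}(\cdot,[x])\in\mathcal C$. Fix $\eta>0$. By compactness, there are $\chi_1,\dots,\chi_n\in\mathcal C$, with $\chi_1=|\cdot|$, such that $\chi=\sum_i(\chi_i-\chi_i(x))^2$ is positive on

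$$
\{y:\ |y|\le|x|+1,\ \operatorname{dist}(y,[x])\ge\eta\}.
$$

For small $c>0$, the open set $\{\chi<c\}$ contains $[x]$ and lies in its $\eta$-neighbourhood. The claim follows from Lemma 8 as $\eta\to0$. In particular, the distance to one class is constant on every class.

The relation is invariant under dilations. Indeed, if $x\sim y$ and $\lambda>0$, then

$$
\operatorname{dist}(y,[\lambda x])=\operatorname{dist}(x,[\lambda x])\le|1-\lambda|\,|y| .
$$

The only point of norm $\lambda|y|$ this close to $y$ is $\lambda y$. So $\lambda y\sim\lambda x$.

On the unit circle, Euclidean distance is an increasing function of arc length, so Lemma A.2 applies there. Together with dilation invariance, it shows that whenever $x\sim y$ there is $g\in O(2)$ with $gx=y$ and $gz\sim z$ for all $z\in\mathbb R^2$. Such a $g$ preserves $\operatorname{dist}(\cdot,D)\in\mathcal C$, so $g\in G$.

Thus a continuous $G$-invariant function is constant on each class. By the Stone–Weierstrass theorem, it is a uniform limit of elements of $\mathcal C$ on every closed disc. ∎

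*Proof of Proposition 6 for a patch.* The elements of $V$ are clearly $G$-invariant. By Lemma 7, $V$ contains the positive, continuous, $G$-invariant function $\psi_0=e^{-|x|^2}*\mathbf 1_D$. Let $\phi$ be continuous, compactly supported and $G$-invariant. By Lemma 10, $\phi/\psi_0$ is a bounded element of $\mathcal C$, so $\phi=(\phi/\psi_0)\,\psi_0\in V$. These functions $\phi$ are dense among the $G$-invariant elements of $L^2$. ∎

### 3.3 The case of the half-plane

*Proof of Proposition 6 for the half-plane.* Here

$$
\hat\phi_0(\xi)=\frac{\hat\omega(|\xi|)-\hat\omega(0)}{2\pi i\xi}.
$$

Let $\psi\in V^\perp$ have Fourier transform supported in the compact set $K=\{\xi:|\hat\omega(|\xi|)|\ge\eta\}$ for some $\eta>0$. Such functions are dense in $V^\perp$, because $\Pi$ commutes with the spectral projections of $\Omega$. For $r>0$ put

$$
Y(r)=\frac{\widehat{M\psi}(r)-\widehat{M\psi}(-r)}{r}.
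$$

The function $p=(\hat\omega-\hat\omega(0))\,Y$ is integrable, as a product of two $L^2$ functions. Since $M\psi\in V^\perp$, we have $\langle M\psi,\Omega^n\phi_0\rangle=0$, that is, $\int_0^\infty p\,\hat\omega^n\,dr=0$ for all $n\ge0$.

We apply Lemma A.1 and use its notation. The factor $\hat\omega-\hat\omega(0)$ takes the same positive value at $r$ and $r^*$. Hence $Y(r)=-\Lambda(r)Y(r^*)$ for almost every $r>r_c$.

Outside $K$ we have $\widehat{M\psi}(\xi)=\frac1{2\pi i}\int_K\frac{\hat\psi(\zeta)}{\xi-\zeta}\,d\zeta$, and so

$$
Y(r)=\frac1{\pi i}\int_K\frac{\hat\psi(\zeta)}{r^2-\zeta^2}\,d\zeta\qquad(r\notin K).
$$

The zero $r_0$ of $\hat\omega$ is not in $K$, so $Y$ is bounded near $r_0$. Therefore $Y(r)=O(e^{-cr^2})$ as $r\to\infty$. Expanding the last integral in powers of $r^{-2}$, we find that all even moments of $\hat\psi$ vanish. Since $\hat\psi$ has compact support, it is odd, and so is $\psi$.

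By density, every element of $V^\perp$ is odd. If $\psi\in V^\perp$, then $M\psi$ and $\psi-M\psi$ belong to $V^\perp$ and are supported on half-lines. Both must vanish, so $V^\perp=\{0\}$. ∎

### 3.4 Steering from frame to frame

To keep track of time averages, we add to (5) the equation $\partial_tz=w$. The state $X=(w,z)\in L^\infty\times L^\infty$ obeys

$$
\dot X=\mathbf A_{\gamma(t)}X+b(t)(\mathbf 1_D,0),\qquad \mathbf A_\gamma(w,z)=(-w+\Omega w-\gamma\,\Omega Mw,\ w).
$$

Let $\mathcal R$ be the set of $X$ for which there is a sequence of controls, with durations tending to zero, that steer $0$ to states converging to $X$. We say that such a sequence *realizes* $X$.

The operators $\mathbf A_0$ and $\mathbf A_{\gamma_0}$ are bounded. So the propagator of the homogeneous equation over a time $\tau$ is within $e^{C\tau}-1$ of the identity, with $C$ independent of the control. By linearity we obtain the following property.

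(R) A sequence realizing $X$ steers any initial states $X_n\to X_0$ to final states converging to $X_0+X$.

**Lemma 11.** *We have $\mathcal E\times\{0\}\subset\mathcal R$.*

*Proof.* The set $\mathcal R$ is closed, by a diagonal argument. It is stable under sums, by concatenation and (R), and under scalar multiples, by scaling $b$. It contains $(\mathbf 1_D,0)$, which is realized by the controls $(0,1/\tau)$ of duration $\tau\to0$.

Let $X\in\mathcal R$, $\gamma\in\{0,\gamma_0\}$ and $s>0$. Concatenate a sequence realizing $X/s$, the constant control $(\gamma,0)$ of duration $s$, and a sequence realizing $-X/s$. The durations tend to $s$, and the final states tend to $(e^{s\mathbf A_\gamma}X-X)/s$. Letting $s\to0$ gives $\mathbf A_\gamma X\in\mathcal R$.

The first components of the elements of $\mathcal R$ thus form a subspace that contains $\mathbf 1_D$ and is invariant under $\Omega$ and $\Omega M$. This subspace contains $W$. Since

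$$
(\mathbf A_0-\mathbf A_{\gamma_0})(w,z)=(\gamma_0\,\Omega Mw,\,0),
$$

we get $\Omega MW\times\{0\}\subset\mathcal R$. Theorem 5 concludes the proof. ∎

**Proposition 12.** *Let $\Phi$ be a movie with values in $\mathcal E$, and let $\eta>0$. There are a finite union of open intervals $B\subset(0,T)$, of total length less than $\eta$, and a control vanishing outside $B$, such that the solution of (5) with $w(0)=\Phi(0)$ satisfies*

$$
\|w(t)-\Phi(t)\|_\infty<\eta,\qquad\Big\|\int_0^t(w-\Phi)\,ds\Big\|_\infty<\eta\qquad(t\in[0,T]\setminus B).
$$

*Proof.* Let $t_j=jT/N$. Define $w^\circ(t)=e^{(t-t_j)(\Omega-1)}\Phi(t_j)$ on $[t_j,t_{j+1})$, and $w^\circ(T)=\Phi(T)$. Fix $N$ so large that $\|w^\circ(t)-\Phi(t)\|_\infty<\eta/(2+2T)$ on $[0,T]$.

The jumps $\phi_j$ of $w^\circ$ at $t_1,\dots,t_N$ belong to $\mathcal E$. By Lemma 11, we can choose a sequence realizing each $(\phi_j,0)$. Apply its $n$-th term on an interval ending at $t_j$, and use the zero control elsewhere. Start from $(\Phi(0),0)$.

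By (R) and induction on $j$, the difference between $(w,z)$ and $(w^\circ,\int_0^tw^\circ)$ tends to zero as $n\to\infty$, uniformly outside the interiors of these $N$ intervals. Their total length also tends to zero. It suffices to take $n$ large. ∎

*Proof of Theorem 1.* Apply Proposition 12 with some $\eta<\delta$, and then Proposition 4. For all small $\varepsilon$ we obtain a waveform $h$ and a solution $u$ of (1) with $u(0)=\varepsilon\Phi(0)$ and

$$
\|u(t)-a(t)\mathbf 1_D-\varepsilon w(t)\|_\infty\le\varepsilon\eta\qquad(0\le t\le T).
$$

Since $T\notin B$ and $\Phi(T)=\Phi(0)$, we have $\|u(T)-u(0)\|_\infty\le2\varepsilon\eta$. By (2),

$$
\|u(0)-u_h^\star(0)\|_\infty\le2\varepsilon\eta+e^{-\kappa T}\|u(0)-u_h^\star(0)\|_\infty .
$$

Using (2) again, with $C=1+2/(1-e^{-\kappa T})$ we get

$$
\|u_h^\star(t)-a(t)\mathbf 1_D-\varepsilon w(t)\|_\infty\le C\varepsilon\eta\qquad(0\le t\le T).
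$$

The term $a(t)\mathbf 1_D(x)$ vanishes if $t\notin B$ or $x\notin D$. So the left-hand sides of (3) and (4) are less than $(1+C)\eta$ and $(1+CT)\eta$, respectively. Since $C$ does not depend on $\eta$, the theorem follows by choosing $\eta$ small. ∎

## 4 Application to visual processing

The retino-cortical map sends the point of the visual field with polar coordinates $(r,\theta)$ to $(x_1,x_2)=(\log r,\theta)$. Vertical, horizontal and oblique stripes in V1 are therefore seen as rings, fans and spirals [2, 3]. As in [7, 8, 9], we model V1 by the whole plane and represent a percept by the black and white picture given by the sign of the activity.

### 4.1 Binary percepts

**Corollary 13.** *Let $f$ be nonlinear and let $D$ be a patch. Let $K_+$ and $K_-$ be disjoint compact subsets of $\mathbb R^2\times(\mathbb R/T\mathbb Z)$, invariant under $G$ acting on the first factor. For every $\delta>0$ there is a waveform such that, for all $t\in[0,T]$ outside a set of measure less than $\delta$,*

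$$
\pm u_h^\star(x,t)>0\qquad\text{for almost every }x\text{ with }(x,t)\in K_\pm .
$$

*If $K_\pm$ do not depend on time, the mean of $u_h^\star$ over a period has the same signs on their parts outside $D$.*

*Proof.* By Urysohn's lemma and averaging over $G$, there is a continuous, compactly supported, $G$-invariant $\Phi$ equal to $\pm1$ on $K_\pm$. It can be taken independent of time if $K_\pm$ are. Apply Theorem 1 with a tolerance smaller than $\min\{\delta,1,T\}$, and use (4) at $t=T$. ∎

If $D$ is a scalene triangle, then $G$ is trivial and $K_\pm$ are arbitrary. In any bounded window, however far from $D$, the same triangle can induce pulsating rings, a fan rotating in either direction, a spiral, or a line of text. Only the waveform changes. It does not depend on the initial state of the cortex, since by (2) every solution converges to $u_h^\star$.

### 4.2 Peripheral flicker

The half-plane represents a flickering periphery. Let $\chi$ be a continuous compactly supported cutoff, let $\zeta>0$, and let $m\in\mathbb Z$. For nonlinear $f$, Theorem 1 applies to

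$$
\Phi(x,t)=\chi(x_1)\cos\big(2\pi\zeta x_1-2\pi mt/T\big).
$$

These are rings of cortical width $1/(2\zeta)$, which expand, contract or stand still according to the sign of $m$. All of them are inducible with the same kernel and the same period $T$. The relation between width, frequency and inhibition found in [9] thus depends on the sinusoidal form of the waveform. The period alone does not constrain the width.

### 4.3 Role of the nonlinearity, the contrast and the dimension

For $f(s)=s$ and the half-plane, $u_h^\star(x_1,t)+u_h^\star(-x_1,t)$ is the response to a uniform input, so it does not depend on $x_1$. An inducible movie with values in $\mathcal E$ must then be odd in $x_1$. Theorem 1 also fails for every patch.

**Proposition 14.** *Let $f(s)=s$ and let $D$ be a patch. There is $\psi\in\mathcal E$ such that the constant movie $\psi$ is not inducible.*

*Proof.* The function $p=p_{\mathbf 1_D,\mathbf 1_D}$ is real on $\mathbb R$, analytic and not identically zero. So we can choose a nonzero $\beta\in C_c^\infty((0,\max\hat\omega))$ such that $p\ne0$ on the support of $\beta\circ\hat\omega$. Let $m=\beta(\hat\omega)\,\hat\omega'/p$ and $\psi=T_m\mathbf 1_D$. Then $\psi$ is a nonzero $G$-invariant Schwartz function. By (6), and since $\hat\omega(0)\le0$,

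$$
\langle\Omega^n\mathbf 1_D,\psi\rangle=\int_0^\infty\hat\omega^n\beta(\hat\omega)\,\hat\omega'\,dr=\int_{\hat\omega(0)}^0s^n\beta(s)\,ds=0\qquad(n\ge0).
$$

Hence $u_h^\star(t)=\int_0^\infty h(t-s)\,e^{s(\Omega-1)}\mathbf 1_D\,ds$ is orthogonal to $\psi$ for all $h$ and $t$. If $\psi$ were inducible, we would have $\|\psi\|_2^2\le\delta\|\psi\|_1$ for every $\delta>0$. ∎

**Remark 1.** The contrast factor cannot be dropped when $f$ is bounded. Outside $D$ we have $u_h^\star(t)=\int_0^\infty e^{-s}\,\omega*f(u_h^\star(t-s))\,ds$. So $|\nabla u_h^\star|\le\|\nabla\omega\|_1\|f\|_\infty$ there, for every waveform. Stripes of width $\ell$ outside $D$ can therefore only have contrast $O(\ell)$.

**Remark 2.** The dimension matters. Ozeki and Takeuchi [23] constructed a homogeneous quartic polynomial $P$ on $\mathbb R^{16}$ with $|\nabla P|^2=16|x|^6$ and $\Delta P=c|x|^2$, whose regular level sets in the unit sphere are not orbits of any group of isometries of the sphere.

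On the sphere, the polynomials in $P$ of degree at most $n$ are preserved by the Laplace–Beltrami operator, so they are spanned by spherical harmonics. By the Funk–Hecke formula, radial convolutions then preserve the functions of $(|x|,P(x))$. For $D=\{|x|\le1,\ P\ge0\}$, every periodic state is such a function. However, the isometry group of $D$ is not transitive on $\{|x|=2,\ P=0\}$. Some invariant images are therefore not inducible.

## 5 Conclusions and future works

We have characterized the movies that a flickering patch can induce, approximately and up to contrast, in a contractive planar neural field with a difference-of-Gaussians kernel. For a nonlinear firing rate, the movies vanishing at infinity that are inducible are exactly those with the symmetries of the patch. The mechanism is that one signal acts both as a source and as a switch for the local gain. The lateral connections then turn its temporal structure into spatial structure.

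This has a consequence for modelling. Once the waveform is free, reproducing the black and white shape of a percept with these symmetries places no constraint on the parameters of the model, beyond the nonlinearity of $f$. Constraints must come from a prescribed waveform or from the contrast.

Several questions remain open. Our proof gives no lower bound on the contrast, and its waveforms have amplitude and frequency of order $\varepsilon^{-2}$. It would be useful to know the best contrast at a given resolution, and what can be induced under a bound on $h$. We have also not treated regions periodic in $x_2$, or flicker combined with a static pattern of full contrast, as in the experiments of Billock and Tsou [4].

## Appendix A Technical results

### A.1 The two branches of the kernel

We have $\hat\omega(r)=\mu\big(e^{-2\pi^2\sigma_1^2r^2}-ke^{-2\pi^2\sigma_2^2r^2}\big)$. There is $r_c>0$ such that $\hat\omega'>0$ on $(0,r_c)$ and $\hat\omega'<0$ on $(r_c,\infty)$. The function $\hat\omega$ has a single zero $r_0\in[0,r_c)$, which is simple if $k>1$ and double if $k=1$.

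For $r>r_c$, let $r^*\in(r_0,r_c)$ be the point with $\hat\omega(r^*)=\hat\omega(r)$, and put $\Lambda(r)=|\hat\omega'(r)|/\hat\omega'(r^*)$.

**Lemma A.1.** *As $r\to\infty$, we have $r^*\to r_0$ and $\Lambda(r)=O(e^{-cr^2})$ for some $c>0$. If $p:(0,\infty)\to\mathbb C$ is integrable and $\int_0^\infty p\,\hat\omega^n\,dr=0$ for all $n\ge0$, then*

$$
p(r)=-\Lambda(r)\,p(r^*)\qquad\text{for almost every }r>r_c .
$$

*Proof.* Since $\hat\omega(r)\to0$, we have $r^*\to r_0$. For large $r$ we have $|\hat\omega'(r)|\le Cr\,\hat\omega(r)$. Also $\hat\omega'(r^*)\ge C^{-1}\hat\omega(r^*)^{1/2}$, because the zero $r_0$ has order at most two. Hence $\Lambda(r)\le C^2r\,\hat\omega(r)^{1/2}$.

The image of the measure $p\,dr$ under $\hat\omega$ has compact support and vanishing moments, so it is zero. For $r>r_c$, its density at the point $\hat\omega(r)$ is $p(r)/|\hat\omega'(r)|+p(r^*)/\hat\omega'(r^*)$. ∎

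### A.2 Equidistant partitions of the circle

**Lemma A.2.** *Let $\sim$ be a closed equivalence relation on $\mathbb R/2\pi\mathbb Z$ such that the distance to any class is constant on every class. If $x\sim y$, there is an isometry $g$ of the circle with $gx=y$ and $gz\sim z$ for all $z$.*

*Proof.* If there is only one class, a rotation will do. Otherwise, let $L$ be a class and let $t>0$ be its distance to another class. Each point of $L$ is an endpoint of an open arc of length $t$ disjoint from $L$. So every class is finite.

Let $z\sim z'$. For all sufficiently small $|s|$, the point $z+s$ is at distance $|s|$ from $[z]$. Thus the classes $[z+s]$ and $[z]$ are at distance $|s|$, and $\operatorname{dist}(z',[z+s])=|s|$. This means that

$$
z+s\sim z'+s\quad\text{or}\quad z+s\sim z'-s. \tag{7}
$$

Let $g_\pm(x+s)=y\pm s$ be the two isometries taking $x$ to $y$. By (7), the two closed sets $\{z:g_\pm z\sim z\}$ cover a neighbourhood of $x$. One of them, say $Z=\{z:gz\sim z\}$, therefore contains an arc of positive length.

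Suppose that $Z$ is not the whole circle. Take a maximal arc $[z_0,z_1]\subset Z$ of positive length, and let $s>0$ be small, so that $g(z_1-s)\sim z_1-s$. If $z_1+s\notin Z$, then (7), applied to the pairs $(z_1,gz_1)$ and $(gz_1,z_1)$, gives

$$
z_1+s\sim g(z_1-s)\qquad\text{and}\qquad g(z_1+s)\sim z_1-s .
$$

By transitivity $g(z_1+s)\sim z_1+s$, a contradiction. So $z_1+s\in Z$ for all small $s>0$, contrary to the maximality of the arc. ∎
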